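# Optimal Taming of Traps in Arbitrary Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ancilla gadgets can remove barren plateaus from any parameterized quantum circuit (PQC) without reducing its expressibility. Training can still stall at a trap, where neither the gradient nor the curvature offers a way down. We determine how far traps can be removed by any ansatz chosen without knowing the coupling constants of the Hamiltonian. On every interaction graph, the best energy guarantee available with $m$ parameters is set by the weight of the couplings that must be cut to split the graph into clusters of $\Theta(\log m)$ sites. One layer of block gadgets attains this guarantee for an arbitrary PQC. No smooth ansatz does better, whatever its depth, gates, ancillas or dissipation. On a $d$-dimensional lattice, the optimal excess energy per site is therefore $\Theta((\log m)^{-1/d})$. We also find the optimal guaranteed fraction of the ground energy on $n$ qubits. It is $\Theta(\log m/n)$ for two-local Hamiltonians, and tends to $\sqrt{\log_2 m/n}$ for typical $p$-spin glasses as $p$ grows. Finally, we prove that absence of traps implies classical tractability for families of local Hamiltonians equipped with a control qubit.

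## I. Introduction

Variational quantum algorithms minimize the energy $L(\theta)=\operatorname{tr}[H\rho(\theta)]$ of a state prepared by a PQC. Two features of this landscape obstruct training. One is the barren plateau, on which gradients are exponentially small [2]. The other is the trap, at which local optimization stops above the ground energy [5,6].

The first obstacle has a general remedy. Chen, Shao, Liu and Wei [1] insert a layer of ancilla gadgets into an arbitrary PQC. The resulting modified PQC (MPQC) produces every original state and has no barren plateau for local observables; see also Ref. [3]. They observe that this does not ensure convergence, and they leave open how gadgets affect it. Later numerical work found that gadgets need not improve the trained energy [4].

Results on the second obstacle concern particular circuits. Poor local minima have been found in random-matrix models of random ansätze [5] and in specially built instances [6,7]. Convergence is known under overparameterization, which in general takes exponentially many parameters [8,9], and for dissipative circuits under an assumed gradient inequality [10]. None of these results rules out a cleverer gadget of polynomial size. This raises the question: *with $m$ parameters, how close to the ground energy can a modification of a PQC force all of its traps?*

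In this work we answer the question with matching bounds, for $m$ ranging from polynomial to exponential in the system size.

| Hamiltonians | Quantity at the worst trap | Optimal value |
|---|---|---|
| any weighted graph $G$ | excess energy | $\mathrm{cut}_{\Theta(\log m)}(G)$, up to a factor 2 |
| $d$-dimensional lattice | excess energy per site | $\Theta((\log m)^{-1/d})$ |
| two-local, all-to-all | fraction of ground energy | $\Theta(\log m/n)$ |
| random $p$-spin, $p\to\infty$ | fraction of ground energy | $\sqrt{\log_2 m/n}$ |

The impossibility results apply to every architecture and use no complexity assumption. To our knowledge, no tight architecture-independent relation between parameter count and trap energy was known. We also prove a counterpart, for traps, of the conjecture that provable absence of barren plateaus implies classical simulability [11].

Several earlier ideas enter the proofs. The effect of a parameterization on stationary points is studied in Ref. [12]. Exponential lower bounds on exact neighborhoods in discrete local search go back to Ref. [13]. Our hard instances are false vacua, related to the metastable states of Ref. [14]. Approximation by block-product states is standard [15], as are leverage scores [16] and the rounding of fractional covers [17].

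## II. Block MPQCs

An *ansatz* with $m$ parameters is a smooth map $\theta\mapsto\rho(\theta)$ from a compact $m$-dimensional Riemannian manifold without boundary to density matrices. This includes PQCs with periodic angles, with or without ancillas, measurements and shared parameters. A *modification* of an ansatz is any ansatz that can produce all of its outputs. Throughout, an ansatz may depend on the class of Hamiltonians under study, but not on the particular member.

A point $\theta$ is a *$\gamma$-trap* of $H$ if
$$\|\nabla L(\theta)\|\le\gamma,\qquad \nabla^2L(\theta)\succeq-\gamma .$$
A *trap* is a $0$-trap, that is, a second-order stationary point. Its *excess energy* is $L(\theta)-E_0(H)$, where $E_0(H)$ is the ground energy. Global minima count as traps, so a bound on all traps controls both expressibility and trainability.

Let $G$ be a graph on $n$ sites with edge weights $J_e>0$ and maximum weighted degree $D>0$. Each site holds two qubits. The class $\mathcal H(G)$ consists of all Hamiltonians
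$$H=\sum_i h_i+\sum_e h_e,\qquad 0\preceq h_e\preceq J_e ,$$
where $h_i$ is any term on site $i$ and $h_e$ acts on the endpoints of $e$. Positivity of $h_e$ only fixes an additive constant. We write $\mathrm{cut}_b(G)$ for the least total weight of edges between blocks, over all partitions into blocks of at most $b$ sites.

For a block $B$, take a unit vector $(a,\phi)\in\mathbb R\oplus\mathbb C^{4^{|B|}}$ and define the *block gadget*
$$\mathcal G_B(\rho)=a^2\rho+\operatorname{tr}_B(\rho)\otimes|\phi\rangle\langle\phi| . \tag{1}$$
To implement it, prepare ancillas in the state $a|0\rangle|0\cdots0\rangle+|1\rangle|\phi\rangle$. Swap the second register with $B$, conditioned on the first, and discard the ancillas. This is a block analogue of the swap-type gadget of Ref. [1], with its parameters trained on a sphere.

A *block MPQC* is a PQC followed by one gadget on each block of a partition. Setting every $a=1$ recovers the PQC, so no expressibility is lost.

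## III. Absence of high-energy traps in block MPQCs

The following guarantee holds at every point of the landscape. It is proved in Supplement B.

**Theorem 1.** *Take an arbitrary PQC and a partition into blocks of at most $b$ sites, with cut weight $W$. The block MPQC has at most $2n4^b$ additional parameters. For every $H\in\mathcal H(G)$, each of its $\gamma$-traps satisfies*
$$L\le E_0(H)+2W+n\gamma .$$

Thus, wherever the energy is more than $\epsilon$ above $E_0+2W$, there is a slope or a negative curvature of size at least $\epsilon/n$. For $b=O(\log n)$ and polynomially bounded terms, energy $E_0+2W+\epsilon$ can be reached from any initialization with $\mathrm{poly}(n,1/\epsilon)$ measurement shots.

Theorem 1 makes no use of the original circuit. One might expect a deep circuit with nonlocal gadgets to give a much better guarantee. The next section shows that it cannot.

## IV. No ansatz does better

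Suppose the ansatz outputs $|0\cdots0\rangle$ at some point $\theta_0$. Circuits of Pauli rotations and CNOT or CZ gates acting on $|0\cdots0\rangle$ have this property, and all their modifications inherit it. Any other pure product state serves equally well after a local change of basis.

**Theorem 2.** *Let $0<\delta<1$ and $r=\lceil 8\ln(2m/\delta)\rceil$. There are two-local Ising Hamiltonians $H_s\in\mathcal H(G)$, indexed by $s\in\{0,1\}^n$ and with on-site terms of norm at most $8D$, with the following property. Suppose an ansatz with at most $m$ parameters outputs $|0\cdots0\rangle$ at $\theta_0$. Then, for at least a fraction $1-\delta$ of all $s$, the point $\theta_0$ is a trap of $H_s$ with excess energy at least $\mathrm{cut}_r(G)$.*

The proof, in Supplement C, has three parts. Linear programming duality supplies a false vacuum that lies at least $\mathrm{cut}_r(G)$ above the ground state and is stable against all droplets of at most $r$ sites. A larger droplet can lower the energy only if it correlates with the hidden string $s$. Finally, an $m\times m$ Hessian can test only about $m$ guesses for $s$, even when its directions are superpositions of exponentially many configurations.

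Theorems 1 and 2 give our main result. For an ansatz $\mathcal A$, let $\Delta(\mathcal A)$ be the supremum of the excess energy over all traps of all $H\in\mathcal H(G)$.

**Corollary 1.** *Take an arbitrary PQC with $m_0$ parameters, and let $m\ge\max\{2m_0,16n^2\}$. Let $\Delta^*(m)$ be the infimum of $\Delta$ over all its modifications with at most $m$ parameters. Then, on every weighted graph,*
$$\mathrm{cut}_{9\log_2m}(G)\;\le\;\Delta^*(m)\;\le\;2\,\mathrm{cut}_{(\log_2m)/4}(G). \tag{2}$$
*For unit weights and $m\le2^{n/18}$, this gives $\Delta^*(m)=\Theta(n(\log m)^{-1/d})$ on the $d$-dimensional cubic grid, and $\Delta^*(m)=\Theta(n)$ on bounded-degree expanders.*

In this range, guaranteeing excess energy $\epsilon$ per site on a lattice costs $\exp(\Theta(\epsilon^{-d}))$ parameters. On an expander, no subexponential overparameterization makes the excess energy per site vanish. If the PQC can output a pure product state, Eq. (2) remains true when the on-site norms are restricted to at most $8D$.

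## V. Robustness of the traps

The ground states of $H_s$ include a computational basis state. For any ansatz that can prepare basis states, the trap is therefore a failure of optimization alone.

An arbitrarily small uniform field turns the trap into a strict local minimum whenever the infidelity with $|0\cdots0\rangle$ has a nonsingular Hessian at $\theta_0$ (Supplement C). For pure states, this means that the quantum Fisher information is nonsingular. With redundant parameters, the trap could instead be a saddle of higher order. The next theorem, proved in Supplement D, limits escapes of that kind. It also allows imperfect preparation of the reference state.

**Theorem 3.** *Consider a circuit of $m$ rotations $e^{-i\theta_jP_j/2}$ with $\|P_j\|\le1$, interleaved with arbitrary fixed channels. Fix any $\theta_0$, an integer $k\ge1$ and $0<\delta<1$. Construct $H_s$ with $r=\lceil8\ln(8(m+1)^k/\delta)\rceil$, so that $E_0(H_s)\le-\mathrm{cut}_r(G)$. For at least a fraction $1-\delta$ of all $s$,*
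$$L(\theta)\ge-2Dn\,4^{-k}\qquad\text{whenever }\|\theta-\theta_0\|_1\le k/3 .$$
*If $\rho(\theta_0)$ has fidelity $1-\iota$ with $|0\cdots0\rangle$, no point of this ball improves on $L(\theta_0)$ by more than $Dn(9\iota+2\cdot4^{-k})$.*

For a polynomial-size circuit on an expander, one may take $k=\Theta(n/\log n)$. The excess energy is then extensive. When $\iota=0$, the available descent within distance $\Theta(n/\log n)$ is only $2^{-\Omega(n/\log n)}$.

## VI. All-to-all and random Hamiltonians

For dense interactions, it is natural to measure quality by the fraction of the ground energy attained. In this section $n$ counts qubits. The optimal modification is now the *list gadget*
$$\rho\mapsto u_0^2\rho+\sum_{j=1}^Mu_j^2\rho_j,\qquad u\in S^M , \tag{3}$$
where $\rho_1,\dots,\rho_M$ are fixed product states.

### A. Two-local Hamiltonians

Let $\mathcal R(\mathcal A)$ be the infimum of $L/E_0(H)$ over all traps of all nonzero traceless two-local Hamiltonians.

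**Theorem 4.** *Take a PQC with $m_0$ parameters that can output $|0\cdots0\rangle$. Let $n$ be sufficiently large and $\max\{2m_0,n^8\}\le m\le2^n$. The supremum $\mathcal R^*(m)$ of $\mathcal R$ over all its modifications with at most $m$ parameters satisfies*
$$\frac{\ln m}{18\,n}\le\mathcal R^*(m)\le\frac{48\ln m}{n}.$$

The proof is in Supplement E. For comparison, a polynomial-time classical algorithm attains the fraction $\Omega(1/\log n)$ [19].

### B. Typical spin glasses

The obstruction is not confined to designed instances. Consider the $p$-spin glass [21]
$$H=n^{(1-p)/2}\sum_{i_1,\dots,i_p=1}^nJ_{i_1\dots i_p}Z_{i_1}\cdots Z_{i_p},$$
with independent standard Gaussian couplings. The *level* of an energy $E$ is $-E/(n\sqrt{2\ln2})$.

**Theorem 5.** *Fix $\eta>0$ and $0<\sqrt\alpha<u<1$, and let $p$ be odd and sufficiently large. For ansätze fixed before the couplings are drawn, the following hold with probability $1-o(1)$ as $n\to\infty$.*

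1. *The ground energy has level between $1-\eta$ and $1+\eta$.*
2. *Suppose the ansatz has at most $2^{\alpha n}$ parameters and can output every basis state. Then at least $2^{(1-u^2-\eta)n}$ distinct basis states with level in $[u,u+\eta]$ are outputs of traps.*
3. *A list gadget with at most $2^{\alpha n}$ parameters, appended to any PQC, forces every trap to have level at least $\sqrt\alpha-\eta$.*

The proof is in Supplement F. The threshold $\sqrt\alpha$ is the level of the best of $2^{\alpha n}$ random bit strings. In particular, for large $p$, every subexponential ansatz that contains the basis states has $2^{(1-\eta)n}$ traps at level at most $\eta$. This makes the picture of Ref. [5] rigorous for these Hamiltonians, with no randomness assumed in the circuit.

## VII. Absence of traps implies classical tractability

Reference [1] asks for circuits that are expressive, trainable and classically intractable at once. Theorem 2 shows that a bound on all traps over $\mathcal H(G)$ cannot certify such an advantage.

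Indeed, let $r=\lceil8\ln 4m\rceil$ and fix a partition attaining $\mathrm{cut}_r(G)$. This partition depends only on $G$ and $m$. Given it, a classical computer diagonalizes all blocks in time $\mathrm{poly}(n,m)$. The product of their ground states has excess energy at most $\mathrm{cut}_r(G)\le\Delta(\mathcal A)$, for every ansatz $\mathcal A$ with $m$ parameters.

A similar conclusion holds for any family of local Hamiltonians once a control qubit is included. The proof is in Supplement G.

**Theorem 6.** *Let $\mathcal F$ be any set of Hamiltonians on $n$ qubits. Suppose an ansatz with $m$ parameters on $n+1$ qubits can put its first qubit in $|0\rangle$. Suppose also that every trap of $|1\rangle\langle1|\otimes(H-c)$ has excess energy at most $\epsilon$, for all $H\in\mathcal F$ and $c\in\mathbb R$. Then there are real symmetric matrices $\Phi(P)$ of a common size at most $m$ and norm at most $1$, one for each Pauli word $P$, such that every $H=\sum_Pc_PP\in\mathcal F$ satisfies*
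$$E_0(H)\le\lambda_{\min}\Big(\sum_Pc_P\Phi(P)\Big)\le E_0(H)+\epsilon .$$

For $O(1)$-local Hamiltonians only polynomially many of these matrices are needed, and they do not depend on $H$. If $m$ is polynomial, the ground energy can therefore be estimated to accuracy $\epsilon$ in classical polynomial time with polynomial advice. When that estimation problem is BQP-hard, no such ansatz exists unless $\mathrm{BQP}\subseteq\mathrm{P/poly}$. This holds even if a quantum computer can prepare the ground states efficiently.

## VIII. Conclusions and Discussions

Gadgets can tame traps as well as barren plateaus, but only at a logarithmic rate. An ansatz with $m$ parameters can be guaranteed to optimize clusters of $\Theta(\log m)$ sites. One gadget layer achieves this for any PQC, and no design improves on it beyond constants.

The results have three limits. First, they establish the existence, number and flatness of traps, but not the probability of reaching one from a uniformly random initialization. Second, apart from Theorem 5, they concern the worst member of a class, so an ansatz may do much better on particular instances. Third, they exclude circuits whose fixed gates depend on the coupling constants. Some restriction of this kind is necessary, because such a circuit could have the ground state built in.

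Two questions remain. One is the optimal constant in the cluster size in Eq. (2). The other is the corresponding law for typical disordered lattice models.

## References

[1] Z. Chen, Y. Shao, Z. Liu and Z. Wei, arXiv:2511.13408.

[2] J. R. McClean et al., Nat. Commun. 9, 4812 (2018).

[3] A. Deshpande et al., arXiv:2411.05760.

[4] S. Shirgure, E. Kökcü and S. Niu, arXiv:2606.23751.

[5] E. R. Anschuetz, ICLR (2022); E. R. Anschuetz and B. T. Kiani, Nat. Commun. 13, 7760 (2022).

[6] X. You and X. Wu, ICML (2021).

[7] L. Bittel and M. Kliesch, Phys. Rev. Lett. 127, 120502 (2021); D. E. Koh, T. Mundo, I. Sakos and A. Varvitsiotis, arXiv:2610.05128.

[8] M. Larocca et al., Nat. Comput. Sci. 3, 542 (2023); X. You, S. Chakrabarti and X. Wu, arXiv:2205.12481.

[9] M. Wiedmann et al., arXiv:2509.05295.

[10] Y. Yao, R. Xing, Y. Gu, Y. Huang and X. Yuan, arXiv:2605.25841.

[11] M. Cerezo et al., arXiv:2312.09121.

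[12] E. Levin, J. Kileel and N. Boumal, arXiv:2207.03512.

[13] S. Savage, P. Weiner and A. Bagchi, J. Comput. Syst. Sci. 12, 25 (1976).

[14] C. Yin, F. M. Surace and A. Lucas, Phys. Rev. X 15, 011064 (2025); C.-F. Chen, H.-Y. Huang, J. Preskill and L. Zhou, STOC (2024).

[15] N. Bansal, S. Bravyi and B. M. Terhal, Quantum Inf. Comput. 9, 701 (2009).

[16] D. A. Spielman and N. Srivastava, SIAM J. Comput. 40, 1913 (2011).

[17] J. Kleinberg and É. Tardos, J. ACM 49, 616 (2002); L. Lovász, Acta Math. Hungar. 161, 516 (2020).

[18] B. Bollobás and I. Leader, Combinatorica 11, 299 (1991).

[19] S. Bravyi, D. Gosset, R. König and K. Temme, J. Math. Phys. 60, 032203 (2019).

[20] D. Haussler and E. Welzl, Discrete Comput. Geom. 2, 127 (1987).

[21] B. Derrida, Phys. Rev. Lett. 45, 79 (1980).

[22] D. Slepian, Bell Syst. Tech. J. 41, 463 (1962).

[23] S. Khot and A. Naor, SIAM J. Comput. 38, 1448 (2008).

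# Supplemental Material

## A. Technical preliminaries

We write $t_+=\max\{t,0\}$. For a set $Y$ of sites, $J(\partial Y)$ is the total weight of the edges with exactly one endpoint in $Y$.

**Lemma A.1.** *Let $f(u)=u^TQu$ on a unit sphere, with $Q$ real symmetric. At a $\gamma$-trap, $f(u)\le\lambda_{\min}(Q)+\gamma$.*

*Proof.* The gradient is $2(Q-f)u$, and the Hessian on a vector $v\perp u$ is $2v^T(Q-f)v$. Write a unit lowest eigenvector as $\beta u+v$ with $v\perp u$. Since $u^T(Q-f)u=0$,
$$\lambda_{\min}(Q)-f=2\beta\,v^T(Q-f)u+v^T(Q-f)v\ge-\gamma|\beta|\|v\|-\tfrac\gamma2\|v\|^2\ge-\gamma .\qquad\square$$

In particular, every trap of a circuit that ends with the list gadget has loss at most $\min_j\operatorname{tr}(H\rho_j)$.

**Lemma A.2** (leverage scores). *Let $\{A_x\}$ be finitely many positive semidefinite operators on a real or complex space of dimension $q$, and let $S=\sum_xA_x$. There are weights $w(x)\ge0$ with $\sum_xw(x)\le q$ and $A_x\preceq w(x)S$.*

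*Proof.* Every $A_x$ vanishes on $\ker S$, so restrict to the range of $S$. Put $w(x)=\operatorname{tr}(S^{-1/2}A_xS^{-1/2})$. These weights sum to the rank of $S$. A positive semidefinite operator is at most its trace times the identity, which gives $A_x\preceq w(x)S$. $\square$

**Lemma A.3.** *Suppose an ansatz with at most $m$ parameters outputs the basis state $|v\rangle$ at $\theta_0$. Fix a set $F$ of basis strings with $v\notin F$, and a function $g:F\to(0,\infty)$. There are weights $w(x)\ge0$ on $F$, of total mass at most $m$, with the following property. The point $\theta_0$ is a trap of every diagonal Hamiltonian $H$ such that $H(x)\ge H(v)$ for all $x\notin F$, and*
$$T:=\sum_{x\in F}w(x)\chi(x)\le1,\qquad\chi(x):=\Big(1-\frac{H(x)-H(v)}{g(x)}\Big)_+ .$$

*Proof.* For $x\ne v$, the function $p_x(\theta)=\langle x|\rho(\theta)|x\rangle$ is nonnegative and vanishes at $\theta_0$. Its gradient there is zero, and its Hessian $M_x$ is positive semidefinite. Apply Lemma A.2 to $A_x=g(x)M_x$ for $x\in F$. The resulting weights do not depend on $H$.

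We have $L=H(v)+\sum_{x\ne v}(H(x)-H(v))p_x$. Hence $\nabla L(\theta_0)=0$, and
$$\nabla^2L(\theta_0)=\sum_{x\ne v}(H(x)-H(v))M_x\succeq\sum_{x\in F}(1-\chi(x))A_x\succeq(1-T)S\succeq0 .\qquad\square$$

**Lemma A.4.** *For every integer $r\ge1$ there are numbers $0\le\mu_i\le D$ such that*
$$\sum_{i\in Y}\mu_i\le J(\partial Y)\ \text{ whenever }|Y|\le r,\qquad\sum_i\mu_i\ge\mathrm{cut}_r(G).$$

*Proof.* Maximize $\sum_i\mu_i$ over $\mu\ge0$ subject to the first condition. The singleton constraints give $\mu_i\le D$. By linear programming duality, the maximum equals $\sum_Y\lambda_YJ(\partial Y)$ for some $\lambda_Y\ge0$ on the nonempty sets of size at most $r$, with $\sum_{Y\ni i}\lambda_Y\ge1$ for every $i$.

Draw sets independently with probabilities proportional to $\lambda_Y$, and assign each site to the first draw that contains it. Almost surely this gives a partition into blocks of at most $r$ sites. An edge $e$ is cut exactly when the first draw meeting $e$ contains only one of its endpoints. This has probability
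$$\frac{\sum_{Y:\,e\in\partial Y}\lambda_Y}{\sum_{Y:\,Y\cap e\ne\emptyset}\lambda_Y}\le\sum_{Y:\,e\in\partial Y}\lambda_Y .$$
The expected cut weight is thus at most $\sum_Y\lambda_YJ(\partial Y)=\sum_i\mu_i$. It is also at least $\mathrm{cut}_r(G)$. $\square$

## B. Proof of Theorem 1

There are at most $n$ blocks, and the sphere of block $B$ has dimension $2\cdot4^{|B|}$. This gives the parameter count.

Let $\rho$ be the output at a $\gamma$-trap. Fix a block $B$, and freeze all parameters outside its gadget. By Eq. (1), the loss is a real quadratic form $Q_B$ in $(a,\phi)$. A $\gamma$-trap on a product manifold restricts to a $\gamma$-trap on each factor, so Lemma A.1 gives
$$L\le\lambda_{\min}(Q_B)+\gamma . \tag{B1}$$

Let $H_B$ be the sum of the terms supported inside $B$. Evaluate $Q_B$ at $a=0$, with $\phi$ a ground state of $H_B$. This choice leaves the reduced state outside $B$ unchanged, and each boundary term contributes at most $J_e$. Therefore
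$$\operatorname{tr}(H_B\rho)+\sum_{e\in\partial B}\operatorname{tr}(h_e\rho)\le E_0(H_B)+J(\partial B)+\gamma .$$

Now sum over the blocks. The left side is at least $L$, because each cut term is nonnegative and is counted twice. On the right, $\sum_BJ(\partial B)=2W$. Also $\sum_BE_0(H_B)\le E_0(H)$, because $H\succeq\sum_BH_B$. $\square$

**Remark** (finite shots). Only Eq. (B1) was used. The matrix $Q_B$ is determined by the loss at the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$. With high probability it can be estimated to operator-norm error $\gamma/8$. The number of shots needed is polynomial in $n$, $4^b$, $1/\gamma$ and the sum of the norms of the terms.

Move a gadget to its estimated lowest eigenvector whenever the estimated gain is at least $\gamma/2$. Each move lowers the true loss by at least $\gamma/4$, so there are at most $8\|H\|/\gamma$ moves. When no move is available, Eq. (B1) holds for every block. Between moves, the original parameters may be updated by any rule that does not raise the loss.

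## C. Proofs of Theorem 2 and Corollary 1

Let $(y_i,z_i)$ be the two bits at site $i$, and let $Y=\{i:y_i=1\}$. With $\mu$ from Lemma A.4, define
$$H_s(y,z)=\sum_{e=\{i,j\}}J_e\,\mathbf 1[y_i\ne y_j]+\sum_iy_i\big(8D\,\mathbf 1[z_i\ne s_i]-\mu_i\big). \tag{C1}$$
This is a two-local Ising Hamiltonian in $\mathcal H(G)$, with on-site norms at most $8D$. It satisfies
$$H_s(0,0)=0,\qquad H_s(1^n,s)=-\sum_i\mu_i\le-\mathrm{cut}_r(G).$$

*Small droplets.* If $|Y|\le r$, then $H_s(y,z)\ge J(\partial Y)-\sum_{i\in Y}\mu_i\ge0$ for every $s$.

*Large droplets.* Let $F=\{(y,z):|Y|>r\}$ and $g(y,z)=D|Y|$. Fix $x=(y,z)\in F$, and draw $s$ uniformly. The number $K$ of sites in $Y$ with $z_i\ne s_i$ is binomial with parameters $|Y|$ and $1/2$. Moreover,
$$H_s(x)\ge8DK-D|Y| .$$
Thus $\chi(x)\le2$ always, and $\chi(x)=0$ if $K\ge|Y|/4$. Hoeffding's inequality gives
$$\mathbb E_s\,\chi(x)\le2e^{-|Y|/8}\le2e^{-r/8}. \tag{C2}$$

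The weights in Lemma A.3 do not depend on $s$. Hence $\mathbb E_sT\le2me^{-r/8}\le\delta$. By Markov's inequality, $T\le1$ with probability at least $1-\delta$. In that event $\theta_0$ is a trap of energy $0$. This proves Theorem 2. $\square$

**Remark** (strict minima). Add the field $\epsilon\sum_i(y_i+z_i)$, with $\epsilon>0$, to such an $H_s$. The ground energy rises by at most $2n\epsilon$. The Hessian at $\theta_0$ becomes at least $\epsilon\sum_{x\ne0}M_x=\epsilon\nabla^2(1-p_0)$. If the latter matrix is nonsingular, $\theta_0$ is a strict local minimum.

*Proof of Corollary 1.* For the upper bound, take $b=\lfloor(\log_2m)/4\rfloor\ge1$. Then $2n4^b\le2n\sqrt m\le m/2$, and Theorem 1 applies.

For the lower bound, suppose first that the modification can output $|0\cdots0\rangle$. Apply Theorem 2 with $\delta=1/2$, noting that $\lceil8\ln4m\rceil\le9\log_2m$ for $m\ge16$. Otherwise, compactness bounds the expected Hamming weight of the output away from zero. The global minima for $H=\Lambda\sum_i(y_i+z_i)$ then give $\Delta=\infty$ as $\Lambda\to\infty$.

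On the cubic grid, tiling by cubes gives $\mathrm{cut}_b\le2dn\,b^{-1/d}$. The edge-isoperimetric inequality of Ref. [18] implies $|\partial Y|\ge|Y|^{1-1/d}$ for $1\le|Y|\le n/2$. Summing over blocks gives $\mathrm{cut}_b\ge\frac12n\,b^{-1/d}$ for $b\le n/2$. On an expander, $|\partial Y|=\Omega(|Y|)$ in the same range, so $\mathrm{cut}_b=\Theta(n)$. $\square$

## D. Proof of Theorem 3

Purify the input and dilate every fixed channel to an isometry. The circuit then prepares a unit vector $\psi(\theta)$. Put $R=\|\theta-\theta_0\|_1$. By the product rule, the $j$-th derivative of $t\mapsto\psi(\theta_0+t(\theta-\theta_0))$ has norm at most $(R/2)^j$.

Write $\psi=\tau+\varepsilon$, where $\tau$ is the Taylor polynomial of degree $k$ at $\theta_0$. For $R\le k/3$,
$$\|\varepsilon\|\le\frac{(R/2)^{k+1}}{(k+1)!}\le(e/6)^{k+1}\le2^{-(k+1)} .$$
For every $\theta$, the vector $\tau$ lies in the span $V$ of the Taylor coefficients. This space does not depend on $s$, and $\dim V\le(m+1)^k$.

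Take $F$, $g$ and $\chi$ as in Supplement C. Let $\Pi_x$ project the output qubits onto $|x\rangle$, and define
$$\hat S=\sum_{x\in F}g(x)\Pi_x,\qquad\hat K=\sum_{x\in F}g(x)\chi(x)\Pi_x .$$
Then $H_s\succeq\hat S-\hat K$, and both operators have norm at most $\Gamma=2Dn$.

Apply Lemma A.2 to the compressions of $g(x)\Pi_x$ to $V$. With $T=\sum_xw(x)\chi(x)$, it gives
$$\langle\tau|\hat K|\tau\rangle\le T\langle\tau|\hat S|\tau\rangle\qquad\text{for all }\tau\in V .$$
By Eq. (C2), $\mathbb E_sT\le2(m+1)^ke^{-r/8}\le\delta/4$. Hence $T\le1/4$ with probability at least $1-\delta$. Assume this event.

Set $a=\|\hat S^{1/2}\psi\|$ and $c=\frac32\sqrt\Gamma\,\|\varepsilon\|$. Two triangle inequalities give
$$\|\hat K^{1/2}\psi\|\le\tfrac12\|\hat S^{1/2}\tau\|+\sqrt\Gamma\,\|\varepsilon\|\le\tfrac a2+c .$$
Minimizing over $a$, we obtain
$$L(\theta)\ge a^2-(a/2+c)^2\ge-\tfrac43c^2=-3\Gamma\|\varepsilon\|^2\ge-2Dn\,4^{-k}.$$

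Finally, $H_s(0,0)=0$ and $H_s\preceq9Dn$. Therefore $L(\theta_0)\le9Dn\iota$, which gives the last claim. $\square$

## E. Proof of Theorem 4

### 1. No modification exceeds the upper bound

Let $t=2\ln(2mn^2)$, so that $1\le t\le3\ln m$. For $s\in\{\pm1\}^n$ and $y\in\{0,1\}^n$, set
$$H_s(y)=2t|y|-(s\cdot y)^2 .$$
Apply Lemma A.3 with $v=0$, $F=\{y\ne0\}$ and $g\equiv t$. We have $\chi(y)\le n^2$ always, and $\chi(y)=0$ unless $(s\cdot y)^2>t|y|$. For uniform $s$, Hoeffding's inequality gives $\mathbb E_sT\le2mn^2e^{-t/2}=1$. So, for some $s$, the state $|0\cdots0\rangle$ is the output of a trap.

Let $\bar H\le tn$ be the mean of $H_s$ over all strings. For the traceless Hamiltonian $H_s-\bar H$, the trap attains the fraction $\bar H/(\bar H-\min H_s)$. Taking $y$ to indicate the majority sign of $s$ shows that $\min H_s\le2tn-n^2/4$.

If $t\le n/16$, then $\min H_s\le-n^2/8$ and the fraction is at most $8t/n$. Otherwise it is at most $1<16t/n$. In both cases it is at most $48\ln m/n$.

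### 2. A list gadget attains the lower bound

We combine rounding by Pauli measurements, as in Ref. [19], with random sampling, as in Ref. [23]. Let $\omega=(\omega_1,\dots,\omega_n)$, where each $\omega_i$ is one of the six unit vectors along the coordinate axes. Let $f(\omega)$ be the energy of the product state with these Bloch vectors.

Fix $H$ with a ground state $\rho_0$. Write $E_0=e_1+e_2$ for the contributions of the Pauli words of weight one and two. Choose $\lambda$ with $\lambda^2=(\ln m)/n<1$ and $\lambda e_1\le0$. The function
$$\varphi(\omega)=\operatorname{tr}\Big[\rho_0\bigotimes_i(I+\lambda\,\omega_i\cdot\vec\sigma)\Big]$$
is a probability density with respect to the uniform measure. Call the corresponding distribution $\nu$. The uniform average of $\omega^a(I+\lambda\,\omega\cdot\vec\sigma)$ on one qubit is $\lambda\sigma_a/3$. Therefore
$$\mathbb E_\nu f=\frac\lambda3e_1+\frac{\lambda^2}9e_2\le\frac{\lambda^2}9E_0 .$$
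Since $f\ge E_0$, the set $A_H=\{f\le\lambda^2E_0/18\}$ has $\nu(A_H)\ge\lambda^2/18$.

The uniform average of $(I+\lambda\,\omega\cdot\vec\sigma)^{\otimes2}$ is $I+\frac{\lambda^2}3\sum_a\sigma_a\otimes\sigma_a$, which has norm $1+\lambda^2/3$. Hence $\mathbb E\varphi^2\le e^{n\lambda^2/3}=m^{1/3}$. By the Cauchy–Schwarz inequality, the uniform measure of $A_H$ is at least
$$\pi_0=(18n)^{-2}m^{-1/3}.$$

Each $A_H$ is a half-space in the $O(n^2)$ Pauli expectations of the product state. These sets therefore have VC dimension $O(n^2)$. The $\epsilon$-net theorem [20] states that, for a family of VC dimension $q$, some set of $O((q/\pi_0)\log(q/\pi_0))$ points meets every member of measure at least $\pi_0$.

We obtain a single list of $O(n^5m^{1/3})\le m/2$ product states that meets every $A_H$. With this list in Eq. (3), Lemma A.1 gives $L\le\lambda^2E_0/18$ at every trap of every $H$. $\square$

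## F. Proof of Theorem 5

Identify basis states with strings $x\in\{\pm1\}^n$, and let $\ell(x)$ be the level of $H(x)$. The energies are centered Gaussians with covariance $n(x\cdot y/n)^p$. In particular, $\Pr[\ell(x)\ge t]\le2^{-t^2n}$ for $t\ge0$.

Choose $\kappa>0$ with
$$2\kappa<\min\{\eta,\,2u\eta,\,1-u^2\},\qquad\alpha+4\kappa<u^2 .$$
Choose $\zeta\in(0,1/4)$ so that the binary entropy of $2\zeta$ equals $\kappa$. Then take $p$ so large that $\xi=(1-2\zeta)^p$ satisfies
$$\xi<\eta/2,\qquad(1-\xi)(u^2+\kappa)>u^2,\qquad(1-\xi)^2u^2>\alpha+4\kappa .$$
Since $p$ is odd, strings at Hamming distance greater than $\zeta n$ have energy correlation at most $\xi$.

Greedy packing gives a code $\mathcal C$ with at least $2^{(1-\kappa)n}$ words and pairwise distances greater than $2\zeta n$. The balls $B(c)$ of radius $\zeta n$ around its words are disjoint. Each contains at most $2^{\kappa n}$ strings.

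*Low energies in subcodes.* Slepian's inequality [22] states that, among centered Gaussian vectors with equal variances, increasing the covariances makes the maximum stochastically smaller. Compare $-H(c)/\sqrt n$ with $\sqrt\xi\,N_0+\sqrt{1-\xi}\,N_c$, where the $N$'s are independent standard Gaussians. For fixed $\beta>0$, any fixed set of $\lfloor2^{\beta n}\rfloor$ codewords then satisfies
$$\max_c\ell(c)\ge\sqrt{(1-\xi)\beta}-o(1) \tag{F1}$$
with probability $1-o(1)$, uniformly in the set.

Taking $\beta=1-\kappa$ gives the lower bound in part 1, and a union bound gives the upper bound. For part 3, put $\lfloor2^{\alpha n}\rfloor$ codewords in the list gadget, and apply Eq. (F1) and Lemma A.1.

*Candidates for traps.* Call a codeword *low* if $\ell(c)\ge u$, and put $K=2^{(1-u^2-2\kappa)n}$. The code contains $\lfloor K\rfloor$ disjoint groups of $\lfloor2^{(u^2+\kappa)n}\rfloor$ words. By Eq. (F1), each group contains a low word with probability $1-o(1)$. By Markov's inequality, there are at least $K/2$ low words with probability $1-o(1)$. We discard two kinds of them.

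First, discard $c$ if $B(c)$ contains a string of level greater than $u+\eta$. The balls are disjoint, so the expected number discarded is at most $2^{(1-(u+\eta)^2)n}=o(K)$.

Second, for each string $v$, fix in advance a parameter $\theta_v$ with output $|v\rangle$. For $v\in B(c)$, let $w_v$ be the weights of Lemma A.3 with $F$ the complement of $B(c)$ and $g\equiv1$. Define
$$T_c=\sum_{v\in B(c)}\ \sum_{x\notin B(c)}w_v(x)\,\big(1+H(c)-H(x)\big)_+ ,$$
and discard $c$ if $T_c>1$.

To count these words, condition on any value of $H(c)$ for which $c$ is low. For $x\notin B(c)$, the variable $1+H(c)-H(x)$ is then Gaussian, with variance at most $n$ and mean at most $-a$, where
$$a=(1-\xi)\,u\,n\sqrt{2\ln2}-1 .$$
For large $n$, the expectation of its positive part is at most
$$\sqrt n\,e^{-a^2/(2n)}\le4\sqrt n\,2^{-(1-\xi)^2u^2n}.$$
The weights in $T_c$ are deterministic, with total mass at most $2^{(\kappa+\alpha)n}$. Hence
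$$\Pr[T_c>1\mid c\text{ is low}]\le4\sqrt n\,2^{-3\kappa n}.$$
The expected number of low words discarded in this step is at most $4\sqrt n\,2^{(1-u^2-3\kappa)n}=o(K)$.

*Conclusion.* With probability $1-o(1)$, at least $K/4\ge2^{(1-u^2-\eta)n}$ low words remain. For each of them, let $v$ minimize $H$ on $B(c)$. Then $H(x)\ge H(v)$ on the ball. Since $H(v)\le H(c)$, the quantity $T$ of Lemma A.3 is at most $T_c\le1$. Thus $\theta_v$ is a trap, and $\ell(v)\in[u,u+\eta]$. Different balls give different strings $v$. $\square$

## G. Proof of Theorem 6

Let $\theta_0$ put the first qubit in $|0\rangle$. For a Hermitian operator $A$, define
$$f_A(\theta)=\operatorname{tr}[(|1\rangle\langle1|\otimes A)\rho(\theta)].$$
If $A\succeq0$, this function is nonnegative and vanishes at $\theta_0$. By linearity, $\nabla f_A(\theta_0)=0$ for every $A$. Moreover, $\Psi(A)=\nabla^2f_A(\theta_0)$ is a positive linear map into the real symmetric $m\times m$ matrices.

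Put $S=\Psi(I)$. Since $-\|A\|S\preceq\Psi(A)\preceq\|A\|S$, every $\Psi(A)$ vanishes on $\ker S$. We may assume that $\mathcal F$ is nonempty. If $S=0$, then $\theta_0$ is a trap for every $c$, which contradicts the hypothesis for large $c$. Hence $S\ne0$.

On the range of $S$, define $\Phi(A)=S^{-1/2}\Psi(A)S^{-1/2}$. This map is positive and unital. Consequently $\|\Phi(P)\|\le1$ for every Pauli word, and
$$c:=\lambda_{\min}(\Phi(H))\ge E_0(H).$$

For this value of $c$, the Hessian of the loss of $|1\rangle\langle1|\otimes(H-c)$ at $\theta_0$ is $S^{1/2}(\Phi(H)-c)S^{1/2}\succeq0$. So $\theta_0$ is a trap of energy $0$. The ground energy of this Hamiltonian is $E_0(H)-c$, and the hypothesis gives $c-E_0(H)\le\epsilon$. $\square$
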